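# Self-Financing Patrols: Safe Exploration at the Price of One Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rangers who protect wildlife already have a way of patrolling, and a learning system that does noticeably worse is likely to be switched off. We ask how much a defender must be willing to lose, relative to this incumbent patrol, in order to learn how to divide effort among $N$ targets. Existing analyses of conservative bandits charge for every target. We show that these charges do not add up. When the budget must hold in expectation, our algorithm, GECKO, stays within $\sigma$ of the incumbent's expected reward in each of $T$ rounds and has regret $\tilde O(NT^{2/3}+N\sqrt{T/\sigma})$. We prove a matching lower bound. The whole park can therefore be learned at the minimax rate with a total shortfall of $T^{2/3}$, the cost of learning one target. Under a hard budget, the minimax rate is attained with a constant slack per round, independent of $N$. For general decomposable bandits, we show that the worst-case slack needed is governed by the number of constraints linking the targets.

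## 1 Introduction

Defenders of a protected area must spread limited patrol effort over many targets without knowing where it will uncover the most snares. Xu et al. (2021) call this a *dual mandate*: each patrol must both protect the park and produce data for later patrols. Their algorithm, LIZARD, uses the fact that reward is a sum over targets, and they state a regret bound of $\tilde O(NT^{2/3})$ for $N$ targets and $T$ rounds.

A regret bound does not settle the concern that motivates their work, which is that early losses harm wildlife and cost the trust of park managers. Their experiments score each method against the patrol obtained by exploiting historical data, and some bandit methods are still below it after 500 rounds. LIZARD does well empirically, but its analysis gives no protection relative to that patrol.

Such protection looks expensive. Every target must be explored, exploring it may lose reward, and the losses add up. A defender who tolerates an expected loss of one detection per round seems forced to explore a few targets at a time. Learning would then take order $N$ rounds.

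We show that polylogarithmically many rounds suffice for any fixed accuracy per target. If the incumbent is far from optimal, a tiny random pilot already contains a profitable reallocation, and its profit pays for a pilot twice as large. If the pilot finds nothing, the incumbent is nearly optimal and the rest of the park need not be explored. Our algorithm, GECKO, makes this work although a shared budget ties the targets together. Let $\sigma$ be the loss tolerated per round.

1. **The exact tradeoff.** With the budget met in expectation, the optimal regret is $\tilde\Theta(\min\{NT,\;NT^{2/3}+N\sqrt{T/\sigma}\})$. Pooling similar targets lowers the term $NT^{2/3}$, and safety survives even if the assumed similarity is false (Theorem 4).
2. **Hard budgets.** When no patrol may exceed the budget, regret $\tilde O(NT^{2/3})$ is attainable with constant slack. For horizons up to order $N^3$, this holds for every executed patrol, and constant slack is then necessary (Theorem 5).
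3. **A general law.** With $J$ actions per target and $r$ linear constraints, safety adds $\tilde O(NJ\min\{r+1,N\}/\sigma)$ to the regret, and the resulting bound is tight (Theorem 3). For a bounded number of constraints, this improves the known additive term by a factor of $N$.

## 2 Background

Bandit allocation of a continuous budget was studied by Xu et al. (2021) and Zuo and Joe-Wong (2021). A single Lipschitz curve has minimax regret $\tilde\Theta(T^{2/3})$ (Kleinberg 2004). None of these works protects an incumbent.

Conservative bandits (Wu et al. 2016) keep cumulative reward close to that of a baseline, and Lattimore (2015) determines the cost of favoring one arm. There are linear (Kazerouni et al. 2017), combinatorial (Zhang, Li, and Liu 2019), and per-round versions (Khezeli and Bitar 2020; Moradipari, Thrampoulidis, and Alizadeh 2020).

The reduction of Yang et al. (2022) summarizes the known rates. If the unconstrained regret is $\xi\sqrt T$ and the baseline has gap $\Delta_0$, a cumulative slack of $\sigma t$ adds about $\xi^2\Delta_0/(\sigma(\sigma+\Delta_0))$. Here $\xi=N\sqrt J$, so this term is $N^2J/\sigma$ when $\Delta_0\ge\sigma$. For continuous effort it becomes $N\sqrt{NT/\sigma}$. They also state a generic lower bound of the same form for sufficiently long horizons. We show that decomposable problems escape this term at the horizons where it would dominate.

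Closest in spirit are Katariya et al. (2019), who interleave new items with baseline items in a matroid. Their constraint is stricter than ours, since gains cannot offset losses. For $N$ targets with $J$ actions and no budget, their regret bound is $\tilde O(N^2\sqrt{JT})$. Müller et al. (2025) and Hu, Cai, and Vlatakis-Gkaragkounis (2026a) obtain nearly constant cumulative shortfall against a baseline with full support, which explores by itself. Hu, Cai, and Vlatakis-Gkaragkounis (2026b) protect a randomized baseline in semi-bandits. Our incumbent is deterministic and its value is unknown.

We borrow several tools:

- Precisions proportional to uniform random numbers come from precision sampling (Andoni, Krauthgamer, and Onak 2011).
- Union bounds over regions of dual prices appear in online linear programming (Agrawal, Wang, and Ye 2014).
- Elimination with optimal designs (Kiefer and Wolfowitz 1960) was used for safe exploration by Zhu and Kveton (2021).
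- Exponentially growing exploration appears in Bayesian incentivized exploration (Sellke and Slivkins 2021).

To our knowledge, it is new that the slack needed for minimax regret can be independent of the number of targets.

## 3 Problem Description

A *patrol* $\beta\in[0,1]^N$ assigns effort $\beta_i$ to target $i$. After executing it, the defender sees independent Bernoulli variables $X_i$ with unknown means $\mu_i(\beta_i)$. Effort is either continuous or restricted to a set $\Psi$ of $J$ levels.

The defender may randomize. A *mixed patrol* $x=(x_1,\dots,x_N)$ lists the marginal distributions of the efforts. We extend functions of effort to distributions by taking expectations, and write $x^{(t)}$ for the mixed patrol chosen in round $t$.

### 3.1 Domain Characteristics

**Decomposability.** The expected reward is $\mu(x)=\sum_i\mu_i(x_i)$.

**Shared resources.** Known functions $u_i:[0,1]\to\mathbb R^r$ describe resource use. Every chosen mixed patrol must be *feasible*, meaning $u(x):=\sum_i u_i(x_i)\le b$. The main case is a *single budget*, where $u_i(\beta_i)=\beta_i$ and $b=B$. A *hard budget* requires in addition that every executed patrol satisfy $\sum_i\beta_i\le B$, as in Xu et al. (2021). Regret is
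$$\mathrm{Reg}(T)=T\cdot\mathrm{OPT}-\mathbb E\sum_{t\le T}\mu(x^{(t)}),$$
where $\mathrm{OPT}$ is the best value allowed by the constraints in force.

**Smoothness and similarity.** For continuous effort, each $\mu_i$ is $L$-Lipschitz for a known $L\ge1$. The defender may also supply a partition $\mathcal P$ of the targets into $C$ *cells* believed to be similar. Let $\mathrm{OPT}_{\mathcal P}$ be the best value of a feasible mixed patrol that treats the targets in each cell alike. With singleton cells, $C=N$ and $\mathrm{OPT}_{\mathcal P}=\mathrm{OPT}$.

**An incumbent.** The defender is given a feasible patrol $\beta^0$, such as current practice or the best patrol according to historical data.

### 3.2 Domain Challenges

Fix $\delta=1/(4NT)$ and $\sigma>0$. An algorithm is **$\sigma$-safe** if, on every instance, with probability at least $1-\delta$,
$$\mu(x^{(t)})\ge\mu(\beta^0)-\sigma\qquad\text{for all }t\le T.$$
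Rewards can be of order $N$, while we want $\sigma$ to be constant or vanishing. Good rounds earn no credit against later bad ones. Moreover, raising effort at one target requires lowering it at another, at an unknown cost.

## 4 GECKO Online Learning Algorithm

GECKO (Gains Earned Cover the Knowledge Outlay) maintains an incumbent $x$ and improves it in phases of accuracy $\gamma=1/2,1/4,\dots$, as long as $\gamma\ge1/(2T)$.

Phase $\gamma$ uses a grid $\Psi_\gamma$ of $J_\gamma$ levels. The grids are nested, and restricting effort to $\Psi_\gamma$ must lower $\mathrm{OPT}_{\mathcal P}$ by at most $\gamma N$. For discrete effort take $\Psi_\gamma=\Psi$. For continuous effort and a single budget, take the multiples of $\gamma/L$, which work by rounding down. With $\bar J$ the largest grid size, put
$$\Lambda=\ln(8N^2\bar JT/\delta),\qquad \bar r=\min\{r+1,C\}.$$
We assume that each cell has at most $4N/C$ targets. Splitting cells into pieces of size at most $\lceil N/C\rceil$ ensures this, at most doubles $C$, and cannot lower $\mathrm{OPT}_{\mathcal P}$.

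### 4.1 Reallocation Plans

An *arm* $a=(c,\psi)$ consists of a cell and a level in $\Psi_\gamma$. A *plan* is a vector $y\ge0$ indexed by arms, with $\sum_\psi y_{c\psi}\le|c|$. In the mixed patrol $x\oplus y$, each target $i\in c$ switches to $\psi$ with probability $y_{c\psi}/|c|$ and otherwise follows $x_i$. Define the unknown gain and the known net resource use of an arm by
$$g_{c\psi}=\frac1{|c|}\sum_{i\in c}\big(\mu_i(\psi)-\mu_i(x_i)\big),\qquad
v_{c\psi}=\frac1{|c|}\sum_{i\in c}\big(u_i(\psi)-u_i(x_i)\big)-\frac{b-u(x)}N .$$
Writing $v\cdot y=\sum_a y_av_a\in\mathbb R^r$, we have
$$\mu(x\oplus y)=\mu(x)+g\cdot y,\qquad u(x\oplus y)=u(x)+v\cdot y+\frac{\|y\|_1}{N}\big(b-u(x)\big).\tag{1}$$
So if $x$ is feasible and $v\cdot y\le0$, then $x\oplus y$ is feasible.

### 4.2 Choosing the Pilot by Lottery

The following informal calculation explains why the pilot should not be uniform.

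**Example 1.** Take two actions per target and no budget. In one park, every target gains $\gamma$ by switching. In another, a fraction $\gamma$ of the targets gain $1/2$ and the rest lose $1/2$. Detecting the first opportunity takes a few targets measured to precision $\gamma$. Detecting the second takes $1/\gamma$ targets measured to constant precision.

Measuring a target to precision $d$, and stopping once it is clearly bad, risks about $1/d$ reward. A uniform pilot that covers both parks thus risks $1/\gamma^2$. Giving precision $k\gamma$ to the $k$th target in a random order covers both and risks only $\tilde O(1/\gamma)$.

Given a *stake* $\pi\in\{1,1/2,1/4,\dots\}$, draw independent uniform $U_c\in(0,1]$ and set
$$q_c=\min\{1,\pi/U_c\},\qquad d_{c\psi}=\frac{\gamma}{8q_c}.$$
The number $q_c$ limits the use of cell $c$, and $d_a$ is the precision assigned to arm $a$. The candidate plans and the gain we seek are
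$$\mathcal Y_0=\Big\{y\ge0:\ v\cdot y\le0,\ \sum_\psi y_{c\psi}\le\tfrac12|c|q_c\ \text{ for all }c\Big\},\qquad G=\frac{\pi\gamma N}{64}.$$
The initial stake $\pi_0$ is the least power of two that is at least $\min\{1,\,32(r+1)\Lambda/C\}$. Thus $1\le C\pi_0\le64\bar r\Lambda$.

### 4.3 Running a Trial

A trial looks for a plan with gain at least $G/2$ while losing at most an *allowance* $A$ per round. After playing a mixed patrol $x'$ for a batch of $\tau$ rounds, it computes
$$\hat g_{c\psi}=\frac1{\tau|c|}\sum_{t\in\text{batch}}\ \sum_{i\in c}\frac{\mathbf 1\{\beta_i^{(t)}=\psi\}-x_i(\beta_i^{(t)})}{x_i'(\beta_i^{(t)})}\,X_i^{(t)},\tag{2}$$
where $x_i(\cdot)$ denotes probability mass. It uses $\hat g_a=0$ instead if $d_a\ge1$ or if $a$ is outside the set $\mathcal S$ below.

**Algorithm 1: Trial$(x,\gamma,\pi,A)$**

1. Draw a fresh lottery. Set $\mathcal Y=\mathcal Y_0$, $W=N$, and $H=8\Lambda\sum_a1/d_a$.
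2. While $W>G/2$:
   - Let $\mathcal S$ be the set of arms that are positive in some $y\in\mathcal Y$. Let $\bar y$ maximize $\sum_{a\in\mathcal S}d_a^{-1}\ln y_a$ over $\mathcal Y$.
   - Set $p=\min\{1,A/W\}$. Play $x'=x\oplus p\bar y$ for $\tau=\lceil4H/(pW)\rceil$ rounds and compute $\hat g$.
   - Keep only those $y\in\mathcal Y$ with $(\hat g-d)\cdot y\ge G-W/4$. If none remain, return *failure*.
   - Halve $W$.
3. Return any $y\in\mathcal Y$.

In each round, the patrol is drawn afresh with marginals $x'$ by an *admissible* sampler. This means that for every cell $c$ and all $f_i:[0,1]\to[0,1]$, the sum $Z=\sum_{i\in c}f_i(\beta_i)X_i$ satisfies
$$\ln\mathbb E e^{\theta Z}\le(\theta+2\theta^2)\,\mathbb EZ\qquad\text{for }|\theta|\le1/2.\tag{3}$$
Any $Y\in[0,1]$ satisfies $\ln\mathbb Ee^{\theta Y}\le(e^\theta-1)\mathbb EY$. Hence independent draws are admissible, and with singleton cells every sampler is admissible.

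### 4.4 Reinvesting the Gains

**Algorithm 2: GECKO**

1. Set $x=\beta^0$.
2. For each phase $\gamma$, and for $k=0,1,\dots,\log_2(1/\pi_0)+255$:
   - Set $\pi=\min\{1,2^k\pi_0\}$ and $G=\pi\gamma N/64$.
   - Set $A=\min\{\sigma,G/4\}$ if $k=0$, and $A=G/4$ otherwise.
   - Run Trial$(x,\gamma,\pi,A)$. If it fails, end the phase. If it returns $y$, replace $x$ by $x\oplus y$.
3. Play $x$ in any remaining rounds.

The algorithm stops after round $T$, even in the middle of a batch. Only the first trial of a phase draws on the slack $\sigma$. Every later trial is paid for by its predecessor.

## 5 Regret Analysis

All our upper bounds follow from one guarantee about individual rounds. The notation $\tilde O$ hides powers of $\Lambda$. Complete proofs are in the appendix.

**Theorem 2.** *GECKO plays only feasible mixed patrols and is $\sigma$-safe, for every partition $\mathcal P$. With probability at least $1-\delta$, for every phase accuracy $\gamma$, every round after*
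$$T_\gamma=O\left(\Lambda^4\Big(1+\frac{CJ_\gamma}{N\gamma^2}+\frac{\bar rJ_\gamma}{\sigma\gamma}\Big)\right)$$
*satisfies $\mu(x^{(t)})\ge\mathrm{OPT}_{\mathcal P}-3\gamma N$.*

*Proof sketch.* If a gain of $\gamma N$ is available, then at any resource prices the cells hold a total surplus of at least $\gamma N$. The lottery retains an $\Omega(\pi)$ share of this surplus at all prices simultaneously. By duality, the pilot contains a feasible plan with gain $G$. The gain $G$ and the cost $H$ of finding it both scale with $\pi$, so doubling the stake does not increase the bound on a trial's length. ∎

Since $C\le N$, for a bounded number of constraints the time $T_\gamma$ grows only polylogarithmically with the size of the park.

### 5.1 Fixed Discretization

**Theorem 3.** *With $J$ levels, arbitrary reward functions, and singleton cells, GECKO has*
$$\mathrm{Reg}(T)=\tilde O\Big(N\sqrt{JT}+\frac{NJ\min\{r+1,N\}}{\sigma}\Big).$$
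*Conversely, for all $N,T,r,\sigma$ and $J\ge33$, there are an incumbent and a system of at most $r$ constraints for which every $\sigma$-safe algorithm has worst-case regret*
$$\Omega\Big(\min\Big\{NT,\ N\sqrt{JT}+\frac{NJ\min\{r+1,N\}}{\sigma}\Big\}\Big).$$

*Proof sketch.* For the upper bound, sum Theorem 2 over rounds. For the lower bound, use the constraints to force $r$ groups of targets to leave the incumbent together. Nothing is earned until a constant fraction of the groups have been learned. ∎

The term $N^2J/\sigma$ of earlier analyses is thus correct for fully coupled problems. For a single budget it is too large by a factor of $N$.

### 5.2 Adaptive Discretization

Call $\mathbb E\sum_{t\le T}(\mu(\beta^0)-\mu(x^{(t)}))$ the *total shortfall* of an algorithm.

**Theorem 4.** *With continuous effort and a single budget, GECKO has*
$$\mathrm{Reg}(T)\le T(\mathrm{OPT}-\mathrm{OPT}_{\mathcal P})+\tilde O\Big(N+(LC)^{1/3}(NT)^{2/3}+N\sqrt{LT/\sigma}\Big).\tag{4}$$
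*Conversely, let $N\ge2$, $L=1$, $B=N/2$, and $\beta^0\equiv1/2$, and let the cells have equal sizes. Suppose the curves are known to be nondecreasing, zero at zero, and identical within cells. Then the following hold, whether or not the budget is hard.*

*(a) Every algorithm has worst-case regret $\Omega(N+C^{1/3}(NT)^{2/3})$.*

*(b) Let $D\ge1$. Every algorithm whose total shortfall is at most $D$ on all these instances has worst-case regret $\Omega(NT/\sqrt D)$.*

*Proof sketch.* For (4), use $J_\gamma=O(L/\gamma)$ in Theorem 2. For (b), hide a bump of height $\epsilon$ at one of $\Theta(1/\epsilon)$ effort levels. If no bump exists, ruling out each level loses $\Omega(1/\epsilon)$ against the incumbent. ∎

A $\sigma$-safe algorithm has total shortfall at most $\sigma T+1$. Hence (4), capped at $NT$, is tight on this class up to logarithms. With $C=N$ and $\sigma=T^{-1/3}$, the regret is $\tilde O(NT^{2/3})$ and the total shortfall is $O(T^{2/3})$ for every $N$. By (b), this shortfall is optimal up to logarithms.

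Suppose the curves are also $L$-Lipschitz in features from $[0,1]^K$, in the sup norm, and take cubes of side $1/k$ as cells. Averaging an optimal mixed patrol within cells preserves its cost and loses at most $NL/k$. For fixed $K$ and $L$, the choice $k=\lceil(NT)^{1/(K+3)}\rceil$ gives
$$\mathrm{Reg}(T)=\tilde O\Big(N+(NT)^{\frac{K+2}{K+3}}+N\sqrt{T/\sigma}\Big).$$

### 5.3 Hard Budgets

**Theorem 5.** *Consider continuous effort and a hard budget $B\ge2$.*

*(a) For every partition, there is a $(\sigma+L)$-safe algorithm whose regret exceeds the bound (4) by at most $LT$.*

*(b) For every $T$, there is a $(2L+5)$-safe algorithm with regret $\tilde O(L^{1/3}NT^{2/3})$. If $T\le N^3/L^2$, then with probability at least $1-\delta$ every executed patrol satisfies*
$$\mu(\beta^{(t)})\ge\mu(\beta^0)-(2L+5).$$

*(c) On the class in Theorem 4, replacing $2L+5$ by $10^{-4}$ in this display forces regret $\Omega(NT)$.*

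*Proof sketch.* Hold one or two units of effort in reserve and round the mixed patrols without changing their marginals. For (b), the confidence bounds combine into a known linear lower bound on the improvement over $\beta^0$. Rounding can preserve both this bound and the budget, apart from two targets. ∎

## 6 Conclusion

Decomposability does more than remove the curse of dimensionality from the regret. It lets a small pilot stand in for the park, and lets gains at some targets cover losses at others in the same round. The risk needed to begin learning is then set by the number of shared resources rather than the number of targets.

Our bounds carry large constants and up to a few logarithmic factors, and we have not evaluated GECKO empirically. The lower bounds for continuous effort are proved for $B=N/2$ and $L=1$. Under a hard budget, the exact tradeoff for $\sigma$ below order $L$ remains open.

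## Ethics and Broader Impact

The guarantee concerns total expected detections and assumes that poachers do not react to patrols. It allows a particular region or species to receive less protection while others receive more. Any deployment should leave such choices with rangers and park managers.

## Appendix A. Proof of Theorem 2

Let $S$ be a sum of independent variables in $[0,s]$. Markov's inequality applied to $e^{\mp S/s}$ gives
$$\Pr\big(S\le\tfrac12\mathbb ES-sz\big)\le e^{-z},\qquad \Pr\big(S\ge2\mathbb ES+sz\big)\le e^{-z}.\tag{5}$$

**Lemma 6 (Lottery).** *Fix a feasible $x$ and a stake $\pi\ge\pi_0$. With probability at least $1-2e^{-\Lambda}$, both of the following hold.*

*(i) $\sum_cq_c\le3\Lambda C\pi$.*

*(ii) If some feasible mixed patrol on $\Psi_\gamma$, constant on cells, has value at least $\mu(x)+\gamma N$, then some $y^\star\in\mathcal Y_0$ has $(g-2d)\cdot y^\star\ge G$.*

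*Proof.* We have $\mathbb Eq_c=\pi(1+\ln(1/\pi))\le\pi\Lambda$ and $C\pi\ge1$. So (5) gives (i) except with probability $e^{-\Lambda}$.

For (ii), define the surplus of a cell at prices $\lambda\in\mathbb R^r_{\ge0}$ by
$$h_c(\lambda)=\max\Big\{0,\ \max_\psi\big(g_{c\psi}-\lambda^\top v_{c\psi}\big)\Big\}.$$
The assumed patrol equals $x\oplus y$ for a plan with $\|y\|_1=N$. By (1), this plan has $g\cdot y\ge\gamma N$ and $v\cdot y\le0$. Therefore
$$\sum_c|c|\,h_c(\lambda)\ge\gamma N\qquad\text{for every }\lambda\ge0.\tag{6}$$
Linear programming duality, applied to the constraints $v\cdot y\le0$, gives
$$\max_{y\in\mathcal Y_0}(g-2d)\cdot y=\tfrac12\min_{\lambda\ge0}F(\lambda),\qquad F(\lambda)=\sum_c|c|\,\big(q_ch_c(\lambda)-\gamma/4\big)_+ .$$
It suffices to prove that $F(\lambda)\ge\pi\gamma N/32$ for all $\lambda\ge0$.

Given $\lambda$, sort the cells into three types.

- A cell is *light* if $h_c<\gamma/2$. By (6), the cells that are not light satisfy $\sum|c|h_c\ge\gamma N/2$.
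- A cell is *heavy* if $h_c\ge\gamma/(2\pi)$. Since $q_c\ge\pi$, it contributes at least $|c|\pi h_c/2$ to $F$.
- Any other cell is *medium*. It has a level $j_c$ with $0\le j_c<\log_2(1/\pi)$ and $2^{j_c-1}\gamma\le h_c<2^{j_c}\gamma$.

If $\pi=1$, there are no medium cells and we are done. Otherwise $\pi\ge32(r+1)\Lambda/C$.

A medium cell with $U_c\le2^{j_c}\pi$ has $q_ch_c\ge\gamma/2$, so it contributes at least $|c|\gamma/4$. This event has probability $2^{j_c}\pi\ge\pi h_c/\gamma$. Let
$$S(\lambda)=\sum_{c\text{ medium}}|c|\,\mathbf 1\{U_c\le2^{j_c}\pi\}.$$
The types and levels depend on $\lambda$ only through the signs of the affine functions $g_a-\lambda^\top v_a-2^{j-1}\gamma$ for $0\le j\le\log_2(1/\pi)$. There are $n\le N^2\bar J$ such functions, and they do not depend on the lottery. On $\mathbb R^r$ they take at most $(2n+1)^r\le e^{r\Lambda}$ sign patterns.

Apply (5) to each pattern with $s=4N/C$ and $z=(r+1)\Lambda$, so that $sz\le\pi N/8$. Except with probability $e^{-\Lambda}$, we get $S(\lambda)\ge\frac12\mathbb ES(\lambda)-\pi N/8$ for all $\lambda$. In that case
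$$F(\lambda)\ge\frac\pi2\sum_{\text{heavy}}|c|h_c+\frac\pi8\sum_{\text{medium}}|c|h_c-\frac{\pi\gamma N}{32}\ge\frac{\pi\gamma N}{16}-\frac{\pi\gamma N}{32}=\frac{\pi\gamma N}{32}.\qquad∎$$

**Lemma 7 (Estimates).** *Condition on the history before a batch, and let $n_a=\tau p\bar y_a$. For each $a\in\mathcal S$, we have $n_a>0$, and with probability at least $1-4e^{-\Lambda}$,*
$$|\hat g_a-g_a|\le d_a+\frac{8\Lambda}{d_an_a}.\tag{7}$$

*Proof.* By convexity, some point of $\mathcal Y$ is positive on all of $\mathcal S$. The maximizer $\bar y$ is therefore positive there too. If $d_a\ge1$, then (7) holds because $\hat g_a=0$ and $|g_a|\le1$.

Otherwise write $a=(c,\psi)$ and $\alpha=p\bar y_a/|c|\le1/2$. For $i\in c$ we have $x_i'(\psi)\ge\alpha$ and $x_i'\ge x_i/2$. So on the support of $x_i'$ the functions
$$f_i^+(\beta)=\frac{\alpha\,\mathbf 1\{\beta=\psi\}}{x_i'(\beta)},\qquad f_i^-(\beta)=\frac{\alpha\,x_i(\beta)}{x_i'(\beta)}$$
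take values in $[0,1]$. Let $Z^\pm$ be the sum of $f_i^\pm(\beta_i^{(t)})X_i^{(t)}$ over the cell and the batch. Then $\hat g_a=(Z^+-Z^-)/n_a$ has mean $g_a$, and $\mathbb EZ^\pm\le n_a$.

The rounds of a batch are independent. By (3) with $\theta=\pm d_a/4$, each $Z^\pm$ lies within $d_an_a/2+4\Lambda/d_a$ of its mean, except with probability $2e^{-\Lambda}$. ∎

Every trial contains a batch, so at most $T$ trials and $T$ batches begin. Call the run *good* if Lemma 6 holds in every trial and (7) holds in every completed batch. The run fails to be good with probability at most $T(2+4N\bar J)e^{-\Lambda}\le\delta$.

**Lemma 8 (Trials).** *On a good run, every trial has the following properties.*

*(i) At each test of the loop condition, there is a vector $\underline g\le g$, computable from the data, with $\underline g\cdot y\ge G-W$ for all $y\in\mathcal Y$. Hence each played plan has $\underline g\cdot p\bar y\ge-A$, and a returned plan has $\underline g\cdot y\ge G/2$.*

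*(ii) If the trial fails, then $\mu(x)\ge\mathrm{OPT}_{\mathcal P}-2\gamma N$.*

*Proof.* Initially take $\underline g\equiv-1$, so that $\underline g\cdot y\ge-N/2\ge G-N$.

Now consider a batch. First-order optimality of $\bar y$ gives $\sum_{a\in\mathcal S}y_a/(d_a\bar y_a)\le\sum_{a\in\mathcal S}1/d_a$ for all $y\in\mathcal Y$. Thus
$$\sum_{a\in\mathcal S}y_a\frac{8\Lambda}{d_an_a}\le\frac H{\tau p}\le\frac W4.\tag{8}$$
Set $\underline g_a=\hat g_a-d_a-8\Lambda/(d_an_a)$ on $\mathcal S$, and $\underline g_a=-1$ elsewhere. By (7), $\underline g\le g$. By (8), every retained plan satisfies
$$\underline g\cdot y\ge(\hat g-d)\cdot y-W/4\ge G-W/2.$$
Since $W$ is then halved, the invariant holds. Its two consequences follow from $pW\le A$ and from $W\le G/2$ at termination.

If a plan $y^\star$ as in Lemma 6 exists, then (7) and (8) give, in every batch,
$$(\hat g-d)\cdot y^\star\ge(g-2d)\cdot y^\star-W/4\ge G-W/4.$$
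So $y^\star$ is never removed. Failure therefore implies that the premise of Lemma 6(ii) is false. Since the grid loses at most $\gamma N$, (ii) follows. ∎

**Proof of Theorem 2.** Feasibility always holds by (1). For the other claims, assume the run is good.

*Safety.* By Lemma 8(i), the value of the incumbent never decreases. The first trial of a phase plays within $\sigma$ of it. A later trial has allowance $G/4\le G'/2$, where $G'$ is the gain sought by the previous trial. That trial raised the incumbent by at least $G'/2$. So later trials never play below $\mu(\beta^0)$.

*Progress.* We claim that $\mu(x)\ge\mathrm{OPT}_{\mathcal P}-2\gamma N$ after phase $\gamma$. By induction the gap before the phase is at most $4\gamma N$, which is trivially true for $\gamma=1/2$. If some trial fails, Lemma 8(ii) proves the claim. Otherwise 256 trials succeed at $\pi=1$, and together they gain at least $256\cdot\gamma N/128=2\gamma N$. All later allowances are below $\gamma N$, so all later rounds have gap at most $3\gamma N$.

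*Duration.* A phase has $O(\Lambda)$ trials, and a trial has $O(\Lambda)$ batches. Each batch lasts at most $1+4H/\min\{A,G/2\}$ rounds. Lemma 6(i) gives $H\le192\Lambda^2J_\gamma C\pi/\gamma$, so at every stake
$$H/G=O\big(\Lambda^2CJ_\gamma/(N\gamma^2)\big).$$
In the first trial $C\pi\le64\bar r\Lambda$, so $H/\sigma=O(\Lambda^3\bar rJ_\gamma/(\sigma\gamma))$. The phase therefore lasts
$$O\Big(\Lambda^2+\Lambda^4\frac{CJ_\gamma}{N\gamma^2}+\Lambda^4\frac{\bar rJ_\gamma}{\sigma\gamma}\Big)$$
rounds. There are $O(\Lambda)$ phases, and the last two terms at least double from one phase to the next. Summing gives $T_\gamma$. ∎

**From rounds to regret.** For round $t$, take the smallest phase accuracy $\gamma$ with $T_\gamma<t$, or bound the gap by $N$ if there is none. Sum over $t$ and add $\delta NT$ for runs that are not good. This bounds $\mathbb E\sum_t(\mathrm{OPT}_{\mathcal P}-\mu(x^{(t)}))$ by
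$$\tilde O\big(N+\sqrt{CJNT}+N\bar rJ/\sigma\big)\qquad\text{if }J_\gamma=J,\tag{9}$$
$$\tilde O\big(N+(LC)^{1/3}(NT)^{2/3}+N\sqrt{\bar rLT/\sigma}\big)\qquad\text{if }J_\gamma\le2L/\gamma.\tag{10}$$

## Appendix B. Proof of Theorem 3

The upper bound is (9) with $C=N$. Our lower bounds use the averaging argument of Auer et al. (2002) in the following form.

**Lemma 9.** *Let $I_1,\dots,I_m$ be disjoint sets of target–effort pairs. Suppose instance $j$ differs from instance $0$ only on $I_j$, where the two means lie in $[1/8,7/8]$ and differ by at most $\Delta$. Run an algorithm, possibly stopping it early. Suppose that under instance $0$ it makes at most $n$ observations in $\bigcup_jI_j$ in expectation. If $F_1,\dots,F_m\ge0$ are functions of the run with $\sum_jF_j\le1$, then*
$$\frac1m\sum_j\mathbb E_jF_j\le\frac1m+3\Delta\sqrt{n/m}.$$

*Proof.* Let $n_j$ count the observations in $I_j$. Bernoulli laws satisfy $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, so the chain rule gives $\mathrm{KL}(P_0\|P_j)\le10\Delta^2\mathbb E_0n_j$. By Pinsker's inequality, $\mathbb E_jF_j\le\mathbb E_0F_j+3\Delta\sqrt{\mathbb E_0n_j}$. Average over $j$ and use concavity. ∎

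**No constraints.** Give each target an independent uniformly random level of mean $1/2+\Delta$, and give all other levels mean $1/2$. Take $\Delta=\min\{1/4,\sqrt{J/T}/12\}$. Apply Lemma 9 to one target, conditioning on the good levels of the others. Its good level is played in at most half of the rounds in expectation. The regret is therefore
$$\Omega\big(\min\{NT,N\sqrt{JT}\}\big).\tag{11}$$

**Linked groups.** Let $k=\max\{1,\min\{r,N\}\}$, so that $k\ge\min\{r+1,N\}/2$. Put $m=J-1\ge32$ and
$$\epsilon=\min\{1/4,\ 2^{-17}km/(\sigma T)\}.$$
Form $k$ groups of $\lfloor N/k\rfloor$ targets, and give leftover targets constant mean $1/2$. The incumbent uses one fixed level everywhere, with mean $1/2$. In group $\ell$, one of the other $m$ levels, $j_\ell$, has mean $1/2+\epsilon$ and the rest have mean $1/2-\epsilon$. The $j_\ell$ are independent and uniform.

Let $M_\ell(x)$ be the expected number of targets in group $\ell$ that leave the incumbent level. Impose the $k$ constraints $M_1\le M_2\le\dots\le M_k\le M_1$, or none if $k=1$. In round $t$ all groups then share a value $M^{(t)}$. The optimum improves on the incumbent by $\epsilon k\lfloor N/k\rfloor\ge\epsilon N/2$.

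Let $t^\star$ be the first round with $kM^{(t)}>2\sigma/\epsilon$. Stop the run after $x^{(t^\star)}$ is chosen and before it is executed. Let $F_{\ell j}$ be the share of $M^{(t^\star)}$ that group $\ell$ puts on level $j$, or zero if there is no such round.

On any instance, the stopped run observes group $\ell$ away from the incumbent at most $2\sigma T/(k\epsilon)$ times in expectation. Apply Lemma 9 with $\Delta=2\epsilon$, conditioning on the other groups and letting instance $0$ have no good level in group $\ell$. This gives
$$\mathbb EF_{\ell j_\ell}\le\frac1m+\sqrt{\frac{72\,\epsilon\sigma T}{km}}\le\frac1{16}.$$
Put $\bar F=k^{-1}\sum_\ell F_{\ell j_\ell}$. The gain over the incumbent in round $t^\star$ is $\epsilon kM^{(t^\star)}(2\bar F-1)$, which is below $-\sigma$ if $\bar F\le1/4$. Safety and Markov's inequality yield $\Pr(t^\star\le T)\le\delta+1/4\le1/2$.

So with probability at least $1/2$, every round gains at most $2\sigma$. There are now two cases.

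- If $\sigma\le\epsilon N/8$, the regret is at least $\epsilon NT/8$.
- If $\sigma>\epsilon N/8$, then $(\epsilon NT)^2\le8\epsilon\sigma NT^2\le N^2JT$, so (11) is already $\Omega(\epsilon NT)$.

Taking the better of the two constructions proves the theorem. ∎

## Appendix C. Proof of Theorem 4

The upper bound is (10) with $\bar r\le2$.

For the lower bounds, divide $(1/4,3/8)$ into $m$ equal open windows with centers $z_1,\dots,z_m$. Set
$$\epsilon=\frac1{32m},\qquad\phi_z(\beta)=\epsilon\,\big(1-16m|\beta-z|\big)_+ .$$
Each curve below is $\beta/2$ plus tents with disjoint supports and slopes at most $1/2$ in absolute value. It is thus nondecreasing, 1-Lipschitz, and zero at zero. On the windows its values lie in $[1/8,7/8]$.

The linear parts earn any algorithm at most $N/4$ per round in expectation. Suppose every target has a tent $\phi_{z_j}$ in some window. Place $\lfloor N/2\rfloor\ge N/3$ targets on their peaks and spread the remaining budget over the others. This patrol meets the hard budget, so
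$$\mathrm{OPT}\ge N/4+\epsilon N/3.\tag{12}$$

**(a)** Give cell $c$ the curve $\beta/2+\phi_{z_{j_c}}$, with independent uniform $j_c$. Let $n=NT/C$ and $m=\max\{32,\lceil n^{1/3}\rceil\}$. Apply Lemma 9 to one cell, with $F_j$ the fraction of its $n$ observations that fall in window $j$. The expected fraction in the correct window is at most
$$\frac1m+\frac3{32}\sqrt{n/m^3}\le\frac18.$$
By (12), the regret is at least $(1/3-1/8)\epsilon NT=\Omega(C^{1/3}(NT)^{2/3})$.

With $m=32$ instead, the first round alone has expected regret $\Omega(N)$, because it is chosen independently of the $j_c$. Later rounds have nonnegative expected regret.

**(b)** Let $m=\lceil20\sqrt D\rceil$. In instance $0$, every curve is $\beta/2+\phi_{1/2}/8$. Instance $j$ adds $\phi_{z_j}$ to every curve.

In instance $0$ the incumbent earns $N/4+\epsilon N/8$, and each observation in a window forgoes $\epsilon/8$. The expected number of such observations is therefore at most $8D/\epsilon=256Dm$. Let $F_j$ be the fraction of all $NT$ observations that fall in window $j$. Lemma 9 gives
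$$\frac1m\sum_j\mathbb E_jF_j\le\frac{1+1.5\sqrt D}{m}\le\frac18.$$
On some instance $j$, the algorithm thus earns at most $T(N/4+\epsilon N/8+\epsilon N/8)$. By (12), its regret is at least $\epsilon NT/12=\Omega(NT/\sqrt D)$. ∎

## Appendix D. Proof of Theorem 5

For $k\in\{1,2\}$, scaling all efforts of a feasible mixed patrol by $1-k/B$ brings its cost to at most $B-k$ and loses at most $kL$. Running GECKO with budget $B-k$, from the scaled incumbent $\tilde\beta$, therefore adds $kL$ to the slack and $kLT$ to the regret bound.

**(a)** Take $k=1$. It suffices to give an admissible sampler that exceeds the expected total effort by at most one. We use a weighted form of the pairwise rounding of Srinivasan (2001).

A finitely supported distribution is a mixture of distributions on at most two points, all with its mean. Draw such a component independently for each target, and let $p_i$ be the probability of its higher point. One-point components need no rounding.

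While two values $p_i,p_j$ lie in $(0,1)$, consider the maximal segment in $[0,1]^2$ through $(p_i,p_j)$ on which expected total effort is constant. Move to a random endpoint, preserving the mean of $(p_i,p_j)$. Round the last fractional value by itself. All marginals are preserved, and only the last step changes the total effort, by at most one.

To verify (3), write $X_i=\mathbf 1\{\zeta_i\le\mu_i(\beta_i)\}$ with independent uniform $\zeta_i$. Let $\omega_i$ consist of $\zeta_i$ and the component drawn for target $i$. Given $\omega$, the term $Y_i=f_i(\beta_i)X_i$ depends only on which of two points is chosen. Split the cell into two classes according to whether the higher point gives the larger $Y_i$.

Within a class, the expectations of $e^{2\theta Y_i}$ are positive affine functions of the $p_i$, with slopes of one sign. Their product is concave along each segment, because one coordinate rises while the other falls. So the expectation of $\prod e^{2\theta Y_i}$ over a class is at most the product of the expectations. Cauchy–Schwarz across the two classes gives
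$$\mathbb E[e^{\theta Z}\mid\omega]\le\prod_{i\in c}\mathbb E[e^{2\theta Y_i}\mid\omega_i]^{1/2}.$$
Independence of the $\omega_i$ and Jensen's inequality now yield
$$\ln\mathbb Ee^{\theta Z}\le\tfrac12(e^{2\theta}-1)\,\mathbb EZ\le(\theta+2\theta^2)\,\mathbb EZ.$$

**(b), when $T\le N^3/L^2$.** Use singleton cells, $k=2$, and $\sigma=1$. We may assume $L\le T$, since otherwise the claimed regret bound exceeds $NT$. Then $N\sqrt{LT}$ and $LT$ are both at most $L^{1/3}NT^{2/3}$, so (10) gives the regret bound. Every sampler is admissible here, and it remains to choose one.

Call functions $w_i$ *certificates* if
$$-1\le w_i(\psi)\le\mu_i(\psi)-\mu_i(\tilde\beta_i)\qquad\text{for all }i,\psi,$$
and write $w(x)=\sum_iw_i(x_i)$. Start with $w_i(\tilde\beta_i)=0$ and $w_i=-1$ elsewhere. Given certificates $w$, the incumbent $x$, and the vector $\underline g\le g$ of Lemma 8, define
$$w_i'(\psi)=\max\{w_i(\psi),\ w_i(x_i)+\underline g_{i\psi}\}\qquad(\psi\in\Psi_\gamma),$$
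leaving other values unchanged. These are again certificates, and for every plan $y$,
$$w'(x\oplus y)\ge w(x)+\underline g\cdot y.$$
Use $w'$ for each played plan, and replace $w$ by $w'$ whenever a returned plan is adopted. By Lemma 8(i), an adoption raises the certified value of the incumbent by at least $G/2$, and a played plan lies at most $A$ below that value. The safety argument of Appendix A therefore applies to certified values. On a good run, each round has known certificates $w$ with $w(x^{(t)})\ge-1$.

Consider the mixed patrols whose supports lie within those of $x^{(t)}$ and which have the same expected total effort and the same value of $w$. They form a polytope defined by nonnegativity and $N+2$ equations. A vertex has at most $N+2$ nonzero entries, so it randomizes at no more than two targets.

Write $x^{(t)}$ as a mixture of vertices, draw a vertex, and then draw those two efforts. The last draw changes the total effort by at most $2$, so the hard budget always holds. On a good run it changes $w$ by at most $4$, and hence
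$$\mu(\beta^{(t)})\ge\mu(\tilde\beta)+w(\beta^{(t)})\ge\mu(\beta^0)-2L-5.$$

**(b), when $T>N^3/L^2$.** Keep no reserve. Allow the levels of the finest grid together with those used by $\beta^0$. This costs at most $N$ in total regret. Declare feasible exactly the marginals of mixtures of patrols that meet the hard budget. They form a polytope, so they are described by finitely many constraints of the form $u(x)\le b$. Rounding down preserves feasibility, so the grids remain valid.

Run GECKO with singleton cells and $\sigma=L$, and sample from the mixtures. Since $\bar r\le N$, (10) gives regret
$$\tilde O\big(L^{1/3}NT^{2/3}+N\sqrt{NT}\big).$$
The first term dominates because $T>N^3/L^2$.

**(c)** Use the instances of Appendix C(b) with $m=20$. In instance $0$, a patrol that meets the hard budget and enters a window loses at least $\epsilon/8=1/5120>10^{-4}$. The expected number of observations in the windows is therefore at most $\delta NT\le1$. Lemma 9 gives $m^{-1}\sum_j\mathbb E_jF_j\le1/8$. As before, the regret on some instance is at least $\epsilon NT/12=\Omega(NT)$. ∎
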